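# Lower bounds for the robust mean absolute deviation problem on networks with linear vertex weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averbakh, Berman and Leal [4] solved the minmax regret mean absolute deviation location problem, with node weights linear in one uncertain parameter, in roughly $n^3$ time on paths, $n^4$ on trees, and $m^2n^3$ on general networks. We study how far such results can be pushed. For one parameter, we show that the problem on a path is at least as hard as 3SUM and as detecting a four-term arithmetic progression, with no loss in the exponent. For $k$ parameters ranging over a box, we give matching upper and conditional lower bounds for algorithms whose running time is polynomial in $k$. Evaluating the maximum regret of one location takes roughly $n^3$ time on trees and $mn^3$ on general networks, which is optimal under the Orthogonal Vectors hypothesis for several lists. The location problem takes roughly $n^4$ and $m^2n^4$ time, respectively, which is optimal under a stronger, quantified form of that hypothesis. The lower bounds for trees already hold on paths.

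**Key words:** minmax regret, robust location, mean absolute deviation, conditional lower bounds.

# 1 Introduction

The mean absolute deviation of customer-facility distances is a classical equity objective in network location [6, 13]. Lopez-de-los-Mozos et al. [12] combined it with the minmax regret criterion, for node weights that depend linearly on one parameter, and gave a polynomial algorithm. Averbakh, Berman and Leal [4] refined the algorithm and its analysis. Up to logarithmic factors, their bounds are $n^3$ for paths, $n^4$ for trees and $m^2n^3$ for general networks with $n$ nodes and $m$ edges. We know of no published lower bounds on the time needed for this problem.

These results could be improved by lowering the exponents, or by admitting demand that depends on several uncertain factors. We establish limits in both directions. They apply to arbitrary algorithms, including those that construct none of the envelopes used in [4, 12].

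For one parameter, we give linear-size reductions from 3SUM and from the detection of four-term arithmetic progressions to the problem on a path. Reductions from 3SUM go back to Gajentaan and Overmars [11], and progressions were used as a source of hardness in [9, 10]. Since 3SUM is now known to be truly subquadratic [3], our reductions do not give a quadratic lower bound. They show that the exponent for paths is at least that of 3SUM, for which the best bound known to us is about $1.921$ [17].

Our main result concerns $k$ parameters that vary independently in intervals. The last two columns of the table are new upper bounds. Factors polynomial in $k$ and $\log n$ are omitted.

| Network | Location problem, $k=1$ [4] | Regret of one location, any $k$ | Location problem, any $k$ |
|---|---|---|---|
| Path | $n^3$ | $n^3$ | $n^4$ |
| Tree | $n^4$ | $n^3$ | $n^4$ |
| General | $m^2n^3$ | $mn^3$ | $m^2n^4$ |

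Among algorithms polynomial in $k$, the evaluation bounds are optimal under the Orthogonal Vectors hypothesis for several lists. Under that hypothesis they are also lower bounds for the location problem. The last column is optimal under a stronger, quantified hypothesis. Under the latter, the tree exponent of [4] extends to any number of parameters and is then best possible, while the path and network bounds must grow by a factor of $n$.

# 2 Notation and the problem

We follow the notation of [4]. Let $N$ be a connected network with nodes $v_1,\dots,v_n$, $n\ge2$, positive edge lengths and shortest-path distance $d(x,y)$. Let $T\subset\mathbb R^k$ be a product of closed intervals. The weights $w_i(t)$ are affine and nonnegative on $T$, and their sum $W(t)$ is positive. For $x\in N$ and $t\in T$, define

- $M(x,t)=\frac1{W(t)}\sum_i w_i(t)d(v_i,x)$;
- $F(x,t)=\frac1{W(t)}\sum_i w_i(t)|d(v_i,x)-M(x,t)|$;
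- $R(x)=\max_{t\in T}\max_{y\in N}\big(F(x,t)-F(y,t)\big)$, the maximum regret of $x$.

Problem MMR-MAD is to find the value $R^*=\min_{x\in N}R(x)$ and a location attaining it. The model of [4, 12] is the case $k=1$.

We use the word RAM, with input integers of $O(\log(nk))$ bits. By scaling, polynomially bounded rationals with a polynomially bounded common denominator are also allowed. The symbol $O^*$ hides factors polynomial in $k$ and $\log n$. We write $[i:j]=\{i,\dots,j\}$.

We will use the following problems. In the first two, the input sets are nonempty subsets of $[0:U]$ with at most $n$ elements, and $1\le U\le n^{O(1)}$.

- **3SUM.** Given $X_1,X_2,X_3$, are there $x_i\in X_i$ with $x_1+x_2=x_3$?
- **4-AP.** Given $X_0,\dots,X_3$, are there $x_i\in X_i$ with $x_1-x_0=x_2-x_1=x_3-x_2$?
- **OV$(a,c)$**, for fixed $0\le a<c$, $c\ge2$. The input is $c$ lists of $B$ vectors from $\{0,1\}^D$. Vectors are *orthogonal* if their coordinatewise product is zero. Can every choice of one vector from each of the first $a$ lists be completed to an orthogonal choice from all $c$ lists?

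**Hypothesis OV.** For no $c$ and $\varepsilon>0$ can OV$(0,c)$ be solved in time $B^{c-\varepsilon}D^{O(1)}$.

**Hypothesis QOV.** For no $a,c$ and $\varepsilon>0$ can OV$(a,c)$ be solved in time $B^{c-\varepsilon}D^{O(1)}$.

Hypothesis OV is standard [15]. Hypothesis QOV is stronger and less studied. Its case $(1,2)$ is a form of the Hitting Set conjecture [1], and its case $(2,3)$ was proposed by Bringmann and Chaudhury [7]. By the split-and-list reduction of Williams [16], a failure of QOV would give an exponential saving over exhaustive search for $\forall\exists$ CNF formulas with unrestricted clause length and some fixed proportion of universal variables.

Several other hypotheses, including the Strong Exponential Time Hypothesis, were refuted in 2026 (see the overview in [8]). We use none of them. To our knowledge, the two hypotheses above remain open.

Section 3 explains the ideas informally, and Section 4 gives the construction shared by all our reductions. Sections 5 and 6 contain the lower bounds, and Section 7 the upper bounds.

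# 3 A sketch of the ideas

Consider a long edge with heavy groups of customers beyond both ends. If each group has half of its weight above the mean distance and half below, then $F$ is constant near the middle of the edge. Moving weight inside the groups shifts the mean distance by a parameter $\tau$ without changing this constant.

Light customers then shape the flat part. Let $z$ be the scaled position of the facility, and let the two groups have weights $3/4$ and $1/4$. Light customers on the left add an arbitrary convex piecewise linear function of $u$, and those on the right add one of $v$, where

$$u=\tau-z/4,\qquad v=\tau+3z/4. \tag{1}$$

Light customers in the middle *subtract* a convex function of $z$. These signs agree with those in the identity

$$12u^2+4v^2-3z^2=16\tau^2. \tag{2}$$

We replace each square by a polygon that touches the parabola at prescribed points. The squares cancel in the regret, and only the gaps between the polygons and the parabolas remain. With one parameter, all gaps vanish together exactly when the prescribed sets contain a progression.

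With two parameters, the mean distances at the chosen location and at its competitor move independently. The chosen location can then select one vector, and the adversary three more. The remaining parameters compute the inner product of the four vectors. On a general network, the end nodes of the two edges involved select four further vectors.

# 4 The basic construction

## 4.1 Gadgets.

In Sections 4–6, all coordinates of $t$ are nonnegative. Fix an integer $r\ge4$. A *gadget* consists of a coordinate $\tau$ of $t$, called its *clock*, with $\tau\le r/4$ on $T$, and three functions $f,g,h:\mathbb R\times T\to\mathbb R$. Each function is affine in $t$. For every $t\in T$ it is convex and piecewise linear in the first argument, with breakpoints in a fixed finite subset of $(-r,r)$. The *value* of the gadget is

$$G(z,t)=f(\tau-z/4,t)+g(\tau+3z/4,t)-h(z,t).$$

**Lemma 1.** Let two gadgets be given, with values $G_1,G_2$, clocks $\tau_1,\tau_2$ (possibly the same), and $b\ge1$ breakpoints in total. Let $P,Q$ be disjoint nonempty finite sets, let $\varphi_p(t)=\sum_i\varphi_{p,i}t_i$ be a linear function for each $p\in P\cup Q$, and let $0<\eta<1$.

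One can construct an instance of MMR-MAD, numbers $C$ and $\kappa>0$, and segments $\{x^j_{pq}(z):|z|\le6r\}$ of the network for $j\in\{1,2\}$, $p\in P$, $q\in Q$, such that $\Psi=(F-C)/\kappa$ satisfies, for all $t\in T$:

a) $\Psi(x^j_{pq}(z),t)\ge G_j(z,t)+\varphi_p(t)+\varphi_q(t)-\eta$ for $|z|\le6r$;

b) $\Psi(x^j_{pq}(z),t)\le G_j(z,t)+\varphi_p(t)+\varphi_q(t)+\eta$ for $|z|\le r/2$;

c) $\Psi(x,t)\ge1/\eta$ for every $x$ outside the segments.

The network has $O(b+k+|P|+|Q|)$ nodes and $O(b+|P||Q|+k(|P|+|Q|))$ edges. If $|P|=|Q|=1$ and the functions $\varphi_p$ vanish, it can be taken to be a path. The construction takes time near-linear in the size of the instance. Polynomially bounded data with a polynomially bounded common denominator produce an instance of the same kind.

## 4.2 Proof of Lemma 1.

We choose large integers $\omega$, $Z\ge100r$, $H\ge4Z$ and $1/\kappa$, in this order. A further length $\Lambda$ equals $1000H$ for the path, and is a large integer chosen last for the general network. Each requirement on these numbers will be a polynomial lower bound in terms of the data and the earlier choices. This gives the assertion about the size of the numbers.

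**Sums of absolute values.** For $\rho>0$ put

$$\pi_\rho(y)=\tfrac12\big(\max\{\rho,|y|\}+\max\{2\rho,|y|\}\big).$$

Then $\pi_\rho(y)\ge|y|$, with equality for $|y|\ge2\rho$, and $\pi_\rho=3\rho/2$ on $[-\rho,\rho]$.

We suppress the argument $t$. Let $\tilde f_j$ agree with $f_j$ on $[-r,r]$, vanish outside $(-2r,2r)$, and interpolate linearly in between. Define $\tilde g_j$ in the same way, and $\tilde h_j$ with $6r$ in place of $r$. For large $\omega$, the functions

$$\tilde f_j+\omega\pi_r,\qquad \tilde g_j+\omega\pi_r,\qquad \tilde h_j+\omega\pi_{6r}$$

are convex for all $t$, and equal $\omega|y|$ for large $|y|$. Each therefore has the form $\sum_a c_a(t)|y-a|$, where $c_a(t)\ge0$ is half the slope jump at $a$. The coefficients are affine in $t$ and sum to $\omega$. We may assume $c_a\ge1$ at the two outermost breakpoints.

Put $z_1=0$, $z_2=Z$, $u_j=-z_j/4$ and $v_j=3z_j/4$. (In this proof, $v_1,v_2$ denote numbers, not nodes.) Define

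$$\hat f(u)=\sum_{j=1}^2(\tilde f_j+\omega\pi_r)(u-u_j),\quad
\hat g(v)=\sum_{j=1}^2(\tilde g_j+\omega\pi_r)(v-v_j),\quad
\hat h(z)=\sum_{j=1}^2(\tilde h_j+\omega\pi_{6r})(z-z_j).$$

**The customers.** Each customer is a *left*, *right* or *middle* customer and has an *offset* $a$. Let $\sigma=1$ for the path and $\sigma=-1$ for the general network, and let $\nu=(\tau_2-\tau_1)/Z$.

- *Light customers.* Each term $c_a|\cdot-a|$ of $\hat f$ gives a left customer with offset $a$ and weight $\kappa c_a$. The terms of $\hat g$ give right customers in the same way. Each term of $\hat h$ gives a middle customer with offset $a$ and weight $2\kappa c_a$.
- *Heavy customers.* Each side has four, with offsets $a=-2H,-H,H,2H$. Their weights on the left and on the right are, respectively,
$$\frac3{16}+\frac\nu4-\kappa\omega+\frac{\sigma\kappa\omega}2\operatorname{sgn}a\pm\frac{\tau_1}{2H},\qquad \frac1{16}-\frac\nu4-\kappa\omega+\frac{\sigma\kappa\omega}2\operatorname{sgn}a.$$
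The sign $\pm$ is $-,+,-,+$ in the order of the offsets.
- *Port customers* (general network only). For each side and each coordinate $t_i$, move weight $\kappa t_i$ from each of the heavy customers with offsets $\pm H$ to a new customer on that side. The offsets of these two customers are $\pm(H+\varphi_{p,i}/2)$. They depend on an element $p$ of $P$ for the left side, and of $Q$ for the right side.

By the choice of constants, all $|\varphi_{p,i}|\le H$ and all heavy weights are at least $1/32$. The total weight is $1$.

**The path.** Put left, right and middle customers at the coordinates $-\Lambda-a$, $\Lambda+a$ and $a/2$, respectively, merging customers that coincide. Let $x(z)$ be the point with coordinate $z/2$. Put $\Lambda_0=\Lambda$ and $\Lambda_1=0$.

**The general network.** Take $P\cup Q$ as nodes, and add a left hub, a right hub and two middle hubs, all of weight zero. Insert edges of length $\Lambda$:

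- between every $p\in P$ and every $q\in Q$;
- from every $p\in P$ to the left hub and the first middle hub;
- from every $q\in Q$ to the right hub and the second middle hub.

Attach each light or heavy customer of a side to the hub of that side by an edge of length $3H+a$. Join each port customer to every element $p$ of its side by an edge of length $\Lambda+3H+a$, where $a$ is its offset for $p$. Join each middle customer to the first and second middle hubs by edges of lengths $6H-a/2$ and $6H+a/2$.

On an edge $[p,q]$, let $x(z)$ be the point at distance $(\Lambda+z)/2$ from $p$. Put $\Lambda_0=3\Lambda/2+3H$ and $\Lambda_1=\Lambda_0+3H$.

**Central points.** In both networks, call $x(z)$ *central* if $|z|\le\Lambda/2$. Its distances to left, right and middle customers are

$$\Lambda_0+a+z/2,\qquad \Lambda_0+a-z/2,\qquad \Lambda_1+\sigma|z-a|/2.$$

For the path this is immediate. In the general network, these are the shortest routes that use one edge of length at least $\Lambda$ after leaving $[p,q]$. They have length at most $7\Lambda/4+7H$, while a route using two such edges has length at least $9\Lambda/4$.

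The segments in the lemma are $x^j_{pq}(\zeta)=x(z_j+\zeta)$, $|\zeta|\le6r$.

At a central point, put $u=M-\Lambda_0-z/2$ and $v=u+z$. The deviations of the three distances from $M$ are

$$a-u,\qquad a-v,\qquad \Lambda_1-\Lambda_0+\sigma|z-a|/2-(u+v)/2. \tag{3}$$

The light left and right customers contribute exactly $\kappa\hat f(u)+\kappa\hat g(v)$ to $F$. For heavy and port customers, bound the absolute deviation from below by $\operatorname{sgn}a$ times the deviation. Their total contribution is at least

$$\tfrac{3H}2(1-8\kappa\omega)+\kappa(\varphi_p+\varphi_q)-2\sigma\kappa\omega(u+v).$$

For middle customers, use $-\sigma$ times the deviation. They contribute at least

$$4\kappa\omega|\Lambda_1-\Lambda_0|-\kappa\hat h(z)+2\sigma\kappa\omega(u+v).$$

Set $C=\frac{3H}2(1-8\kappa\omega)+4\kappa\omega|\Lambda_1-\Lambda_0|-6r\kappa\omega$. Adding the contributions gives

$$\Psi\ge6r\omega+E_1+E_2+\varphi_p+\varphi_q, \tag{4}$$

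where $E_j$ is the part of $\hat f(u)+\hat g(v)-\hat h(z)$ with index $j$. Equality holds if $|u|,|v|\le H/2$, because the deviations then have the signs used above.

Write $\zeta=z-z_j=(v-v_j)-(u-u_j)$. A convex function that agrees with $f_j$ on $[-r,r]$ is at least $f_j$ everywhere, and the same holds for $g_j$. Hence, for $|\zeta|\le6r$,

$$E_j\ge f_j(u-u_j)+g_j(v-v_j)-h_j(\zeta)-6r\omega, \tag{5}$$

with equality if $|u-u_j|,|v-v_j|\le r$.

**Proof of a) and b).** The weighted sum of the deviations (3) is zero. On the segments, this reads

$$(3/4+\nu)u+(1/4-\nu)v=\tau_1+O(\kappa),$$

where the implied constant depends only on numbers chosen before $\kappa$. On a segment with index $j$, it follows that

$$u-u_j=\tau_j-\zeta/4+\theta,\qquad v-v_j=\tau_j+3\zeta/4+\theta,\qquad \theta=\nu\zeta+O(\kappa).$$

Choose $Z$ and $1/\kappa$ so large that $|\theta|\le1$ and the shift by $\theta$ changes $f_j+g_j$ by at most $\eta$.

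For the other index $j'$, the numbers $u-u_{j'}$ and $v-v_{j'}$ have opposite signs and absolute values above $2r$, and $|z-z_{j'}|>12r$. Thus

$$E_{j'}=\omega\big(|u-u_{j'}|+|v-v_{j'}|-|z-z_{j'}|\big)=0.$$

Now (4) and (5) give a). If $|\zeta|\le r/2$, both are equalities, which gives b).

**Proof of c).** At any central point, $E_j\ge\omega(|\zeta|-\pi_{6r}(\zeta))-O(1)$, with a constant independent of $\omega$. The expression in parentheses is at least $-3r$ for $|\zeta|\ge6r$, and is zero for $|\zeta|\ge12r$. The latter case holds for at least one $j$. So at central points outside the segments, (4) gives $\Psi\ge3r\omega-O(1)\ge1/\eta$.

For the other points, note that two customers of weight at least $w$ whose distances differ by $\ell$ force $F\ge w\ell$. At a noncentral point of the path, the two end customers give $F\ge\Lambda/64>15H$. Since $C<2H$ for small $\kappa$, c) follows.

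In the general network, there are three cases.

- At a noncentral point of an edge $[p,q]$, the distances to the left and right hubs differ by more than $\Lambda/2$.
- On an edge incident with a middle hub, all middle customers are within $\Lambda+O(H)$, while the left or the right hub is at distance at least $2\Lambda$.
- On a remaining edge of the left side, every route to the right hub passes through $P$. So the right hub is farther than the left hub by at least $\Lambda$. The right side is symmetric.

Heavy customers lie within $5H$ of their hubs, and some middle customer has weight at least $\kappa$. In each case, therefore, $F\ge\kappa(\Lambda/2-O(H))$. Here $C$ does not depend on $\Lambda$, so a large $\Lambda$ gives c). The bounds on size and time are clear from the construction. $\square$

## 4.3 Two polygons.

Let $X\subset(-r,r)$ be a nonempty set of integers. Let $\mathrm{Ch}_X$ interpolate $y^2$ linearly at the points of $X\cup\{-5r,5r\}$, with its first and last pieces extended. Put $e_X(y)=\mathrm{Ch}_X(y)-y^2$. Also define

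$$\mathrm{Tg}_X(y)=\max_{a\in X}(2ay-a^2)=y^2-\operatorname{dist}(y,X)^2.$$

**Observation 1.** Both $\mathrm{Ch}_X$ and $\mathrm{Tg}_X$ are convex, and each of their slope jumps is at least $2$. The breakpoints of $\mathrm{Ch}_X$ are the points of $X$. Those of $\mathrm{Tg}_X$ are the midpoints of consecutive points of $X$. Moreover, $e_X=0$ on $X$, and

$$e_X(y)\ge\min\{1,\operatorname{dist}(y,X)\}^2\qquad\text{for }|y|\le5r-1.$$

The inequality holds because $e_X(y)=(y-a)(a'-y)$ between consecutive interpolation points $a,a'$. For $|z|\le6r$, both arguments in (1) lie in the stated range. From now on, $u$ and $v$ always refer to (1), with the clock of the gadget under discussion.

# 5 The case of one parameter

Given an instance of 3SUM, put $X_u=X_1$, $X_z=X_2$, $X_v=X_3$ and $X_t=\mathbb R$. Given an instance of 4-AP, put

$$X_z=4X_0,\qquad X_v=6X_1,\qquad X_t=3X_2,\qquad X_u=2X_3.$$

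Let $T=[0,3U]$ and $r=24U$, and let both clocks be $t$. Call $(z,t)$ a *match* if $z\in X_z$, $t\in X_t\cap T$, $u\in X_u$ and $v\in X_v$.

A match exists if and only if the given instance has a solution. For 3SUM this follows from $v=u+z$. For 4-AP, equations (1) become $2x_3=3x_2-x_0$ and $2x_1=x_0+x_2$, which characterize a progression.

Let $\delta=1/64$. The first gadget is

$$f_1=12\,\mathrm{Ch}_{X_u},\qquad g_1=4\,\mathrm{Ch}_{X_v},\qquad h_1=3\,\mathrm{Tg}_{X_z}.$$

The second is $f_2=12\psi+\delta$, $g_2=4\psi$, $h_2=0$, where $\psi=\mathrm{Tg}_{X_t}$ for 4-AP and $\psi(y,t)=ty$ for 3SUM. By convexity of $\psi$ in $y$,

$$G_2(z,t)\ge G_2(0,t)=16t^2-16\operatorname{dist}(t,X_t)^2+\delta.$$

By (2), $G_1(z,t)-G_2(0,t)=\Delta(z,t)-\delta$, where

$$\Delta=12e_{X_u}(u)+4e_{X_v}(v)+3\operatorname{dist}(z,X_z)^2+16\operatorname{dist}(t,X_t)^2.$$

**Observation 2.** At a match, $\Delta=0$. If there is no match, then $\Delta\ge3\delta$ for all $|z|\le6r$ and $t\in T$.

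**Proof.** The first claim is clear. If $\Delta<3/64$, then $u,v,z$ are at distance less than $1/8$ from integers $u'\in X_u$, $v'\in X_v$, $z'\in X_z$. The integer $v'-u'-z'$ has absolute value below $1$, so it is zero. This settles 3SUM. For 4-AP, $t$ is also at distance less than $1/8$ from some $t'\in X_t$. Since $3u+v=4t$, we obtain $3u'+v'=4t'$ in the same way. So $(z',t')$ is a match. $\square$

Apply the path case of Lemma 1, with $\eta<\delta/8$ and $1/\eta>144U^2+2$. If there is no match, then $\Psi(x^2(0),t)\le G_2(0,t)+\eta$, and every location has $\Psi\ge G_2(0,t)-\eta$. Hence $R^*\le2\eta\kappa$.

If there is a match $(z,t)$, then every location has maximum regret at least $(\delta-2\eta)\kappa$:

- A point of the second segment loses this much against $x^1(z)$ at time $t$.
- For a point of the first segment, choose a time in $[0,1]$ at which $u\in\mathbb Z+1/2$. Then $\Delta\ge3$, and we compare with $x^2(0)$.
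- All other points are covered by Lemma 1c).

Since $\eta$ may be any sufficiently small inverse polynomial, we have proved the following.

**Theorem 1.** An instance of 3SUM or 4-AP can be transformed in near-linear time into a one-parameter instance of MMR-MAD on a path with $O(n)$ nodes, such that $R^*$ determines the answer. Thus, for any $\gamma>1$, an $O(n^\gamma)$ algorithm for one-parameter MMR-MAD on paths gives $O(n^\gamma)$ algorithms for both problems. This remains true if the algorithm only estimates $R^*$ within a fixed polynomial factor.

# 6 The case of several parameters

## 6.1 From orthogonality to inner products.

For a path we take $c=4$ lists $A_1,\dots,A_4$ of $n_1$ vectors each. For a general network we take $c=8$, adding lists $A_5,\dots,A_8$ of $n_2\le n_1$ vectors each. The lists $A_1,A_5,A_6$ are *universal*, and the others are *existential*. For a path, all terms with indices $5$ to $8$ are to be omitted below.

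We first apply a standard recoding. Replace each of the $D$ coordinates by $c$ new ones. In the $i$-th of them, a vector of $A_j$ keeps its bit if $j<i$, complements it if $j=i$, and has $1$ if $j>i$. The dimension becomes $D'=cD$.

The *inner product* of a choice of $c$ recoded vectors is the number of coordinates at which all of them equal $1$. It counts the original coordinates at which some chosen vector was zero. So it is at most $D$, with equality exactly for orthogonal choices.

For a choice $\alpha$ from the universal lists, let $I(\alpha)$ be the largest inner product of a completion of $\alpha$.

**Lemma 2.** In time $n_1^2(D\log 2n_1)^{O(1)}$, one can construct an instance with $O(D)$ parameters, numbers $\Gamma,\kappa>0$, and a formula for a location $x_\alpha$ for each $\alpha$, such that

$$|R(x_\alpha)/\kappa-\Gamma-I(\alpha)|\le\tfrac14,\qquad |R^*/\kappa-\Gamma-\min_\alpha I(\alpha)|\le\tfrac14.$$

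The network has $O(n_1+D)$ nodes. It is a path if $c=4$, and has $O(n_1+n_2^2+Dn_2)$ edges if $c=8$.

## 6.2 Proof of Lemma 2.

The parameters are $\tau_1,\tau_2\in[0,10n_1]$, $s_0\in[0,1]$ and $s\in[0,1]^{D'}$. Put $r=40n_1$, and let $\mathbf 1$ be the all-ones vector.

**Tables.** For $j\in[1:4]$, define a continuous piecewise linear function $\chi_j(y,s)$ as follows. On $[6i-1,6i+1]$, $i\in[1:n_1]$, it equals $\langle a,s\rangle$, where $a$ is the $i$-th vector of $A_j$. At the points $6i+3$, $i\in[0:n_1]$, it equals $\langle\mathbf 1,s\rangle$ if $j=1$, and $0$ otherwise. It is linear between these points and intervals, and constant outside $[3,6n_1+3]$. Since $s\ge0$:

(i) for $j\ge2$, we have $\chi_j(y,s)\le\max_{a\in A_j}\langle a,s\rangle$;

(ii) for every $y$, there is $a\in A_1$ such that $\chi_1(y,s)\ge\langle a,s\rangle$ for all $s$.

**Gadgets.** Let $X=[0:20n_1]$, let $Y$ consist of the even numbers in $X$, and let $Y'=Y\cap[0:10n_1]$. Define

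$$\begin{aligned}
f_1(u,t)&=12D'(\mathrm{Ch}_X(u)-\tau_1u)-\chi_3(u,s)+3\Gamma s_0,\\
g_1(v,t)&=4D'(\mathrm{Ch}_X(v)-\tau_1v),\\
h_1(z,t)&=3D'\,\mathrm{Tg}_{Y'}(z)+\chi_4(z,s),\\[2pt]
f_2(u,t)&=12D'(\mathrm{Tg}_Y(u)-\tau_2u)+\chi_2(u,s)-(c-1)\langle\mathbf 1,s\rangle+\Gamma,\\
g_2(v,t)&=4D'(\mathrm{Tg}_Y(v)-\tau_2v),\\
h_2(z,t)&=3D'\,\mathrm{Tg}_{Y'}(z)-\chi_1(z,s).
\end{aligned}$$

The tables have slope jumps of absolute value at most $D'$. Their breakpoints are odd integers in $[3,6n_1+3]$, and these are breakpoints of all three polygons. By Observation 1, the six functions are convex. By (2) and $12u+4v=16\tau$,

$$G_1=3\Gamma s_0+D'\big[12e_X(u)+4e_X(v)+3\operatorname{dist}(z,Y')^2\big]-\chi_3(u,s)-\chi_4(z,s), \tag{6}$$

$$\begin{aligned}G_2=\Gamma&-D'\big[12\operatorname{dist}(u,Y)^2+4\operatorname{dist}(v,Y)^2-3\operatorname{dist}(z,Y')^2\big]\\&+\chi_1(z,s)+\chi_2(u,s)-(c-1)\langle\mathbf 1,s\rangle.\end{aligned} \tag{7}$$

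For a general network, let $P$ be the disjoint union of $A_5$ and $A_7$, and let $Q$ be that of $A_6$ and $A_8$. Put

$$\varphi_a=\langle a,s\rangle\quad(a\in A_5\cup A_6),\qquad \varphi_a=3\Gamma s_0-\langle a,s\rangle\quad(a\in A_7\cup A_8).$$

Choose a polynomially bounded integer $E\ge D$ that bounds $|G_j+\varphi_p+\varphi_q|$ for $|z|\le6r$ when the terms containing $\Gamma$ are deleted. Put $\Gamma=10E$ and $\eta=1/(3\Gamma)$, and apply Lemma 1. Below, regrets are measured in units of $\kappa$.

If $\alpha=(a_1,a_5,a_6)$ and $a_1$ is the $i$-th vector of $A_1$, let $x_\alpha=x^2_{a_5a_6}(6i)$.

**An upper bound on the regret of $x_\alpha$.** Since $6i\in Y'$, equation (7) and (i) give

$$\Psi(x_\alpha,t)\le\Gamma+\langle a_1+a_5+a_6-(c-1)\mathbf 1,s\rangle+\max_{a\in A_2}\langle a,s\rangle+\eta.$$

For $y$ on any segment with index $1$, equation (6) and (i) give

$$-\Psi(y,t)\le\sum_{j\in\{3,4,7,8\}}\max_{a\in A_j}\langle a,s\rangle+\eta.$$

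This includes edges with an end in $A_5$ or $A_6$, because $\varphi_a\ge0$ there. Hence, for some completion of $\alpha$,

$$\Psi(x_\alpha,t)-\Psi(y,t)\le\Gamma+\Big\langle\sum_{j=1}^ca_j-(c-1)\mathbf 1,\ s\Big\rangle+2\eta\le\Gamma+I(\alpha)+2\eta.$$

For the last step, a coordinate of $\sum_ja_j-(c-1)\mathbf 1$ equals $1$ when all $c$ bits are $1$, and is nonpositive otherwise.

For every other $y$, we have $\Psi(y,t)\ge\Gamma-E-\eta$, so the difference is at most $2E+2\eta<\Gamma$. Thus the regret of $x_\alpha$ is at most $\Gamma+I(\alpha)+2\eta$.

**A lower bound on the regret of every location.** First let $x=x^2_{a_5a_6}(z)$, with $a_5\in A_5$, $a_6\in A_6$ and $|z|\le6r$. Choose $a_1$ for $z$ by (ii), taking the $i$-th vector if $z=6i$, $i\in[1:n_1]$. Complete $\alpha=(a_1,a_5,a_6)$ to a choice with inner product $I(\alpha)$. Let $i_j$ be the position of $a_j$ in $A_j$, and let $z'$ be a point of $Y'$ nearest to $z$.

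Consider the scenario in which $s$ is the coordinatewise product of the $c$ chosen vectors and

$$s_0=0,\qquad \tau_1=6i_3+6i_4/4,\qquad \tau_2=6i_2+z'/4.$$

At $y=x^1_{a_7a_8}(6i_4)$, we have $u=6i_3$ and $v=6i_3+6i_4$. The bracket in (6) vanishes, so

$$\Psi(y,t)\le-\langle a_3+a_4+a_7+a_8,s\rangle+\eta.$$

To bound $\Psi(x,t)$, put $u'=6i_2$ and $v'=u'+z'$. Both belong to $Y$. The convex function $f_2$ is at least the extension of its linear piece on $[u'-1,u'+1]$, so

$$f_2(u,t)\ge12D'\big(u^2-(u-u')^2-\tau_2u\big)+\langle a_2-(c-1)\mathbf 1,s\rangle+\Gamma.$$

Also, $\mathrm{Tg}_Y(v)\ge v^2-(v-v')^2$ and $\mathrm{Tg}_{Y'}(z)=z^2-(z-z')^2$. By the choice of $\tau_2$, we have $u-u'=-(z-z')/4$ and $v-v'=3(z-z')/4$. Therefore

$$12(u-u')^2+4(v-v')^2-3(z-z')^2=0,$$

and all quadratic terms cancel. We obtain

$$\Psi(x,t)\ge\Gamma+\langle a_1+a_2+a_5+a_6-(c-1)\mathbf 1,s\rangle-\eta.$$

Subtracting the bound for $y$, the regret of $x$ is at least $\Gamma+I(\alpha)-2\eta$.

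For every other location $x$, take any scenario with $s_0=1$. Then $\Psi(x,t)\ge3\Gamma-E-\eta$, while $\Psi(x_\alpha,t)\le\Gamma+E+\eta$. So the regret of $x$ exceeds $\Gamma+D$. As $2\eta<1/4$, both inequalities of the lemma follow. The size bounds come from Lemma 1, with $b=O(n_1)$. $\square$

## 6.3 The resulting bounds.

**Theorem 2.** Fix $\varepsilon>0$ and a rational $\mu\in[1,2]$. Let the number of parameters $k$ be part of the input, and restrict general networks to $m=O(n^\mu)$.

a) Under Hypothesis OV, neither MMR-MAD nor the evaluation of $R$ at one given point can be done in time $O^*(n^{3-\varepsilon})$ on paths, or $O^*(n^{\mu+3-\varepsilon})$ on general networks.

b) Under Hypothesis OV, $R$ cannot be evaluated at $O(n)$ given points of a path in time $O^*(n^{4-\varepsilon})$, or at $O(n^{\mu+1})$ given points of a general network in time $O^*(n^{2\mu+4-\varepsilon})$.

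c) Under Hypothesis QOV, MMR-MAD cannot be solved in time $O^*(n^{4-\varepsilon})$ on paths, or $O^*(n^{2\mu+4-\varepsilon})$ on general networks.

**Proof.** We may assume $\varepsilon<1$. For paths, take $n_1=B$ in Lemma 2. The value $R^*$ decides whether $I(\alpha)=D$ for all $\alpha$, which is OV$(1,4)$. The values $R(x_\alpha)$ decide whether $I(\alpha)=D$ for some $\alpha$, which is OV$(0,4)$. If the universal list consists of all-ones vectors before recoding, either $R^*$ or a single $R(x_\alpha)$ decides OV$(0,3)$. This proves c), b) and a) for paths.

For general networks, write $\mu=2j/i$ with positive integers $j\le i$. Any $i$ lists of size $B$ can be merged into one list of size $B^i$ by taking coordinatewise products. In this way, form lists of sizes $n_1=B^i$ and $n_2=B^j$. Subdivide an edge by nodes of weight zero until $n=\Theta(n_1D)$. Then $m=O(n^\mu)$.

The same three arguments now decide OV$(i+2j,4i+4j)$, OV$(0,4i+4j)$ and OV$(0,3i+2j)$, respectively. There are $n_1n_2^2=n_1^{\mu+1}$ points $x_\alpha$, and

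$$B^{4i+4j}=n_1^{2\mu+4},\qquad B^{3i+2j}=n_1^{\mu+3}.$$

Since $k=O(D)$, each of the stated running times would contradict the corresponding hypothesis. $\square$

Part b) applies in particular to any method that builds the function $R$ explicitly, as the last phase of the algorithm in [4, 12] does. For such methods, the larger exponents already follow from Hypothesis OV.

# 7 Matching upper bounds for several parameters

We combine the count of crossings from [4] with a projection of $T$ to a fixed dimension. Such projections are a known device in low-rank quadratic optimization [2]. Let $K=n^2$ for a tree, and $K=mn^2$ for a general network.

**Pieces.** Cut each edge into *primary regions*, on which all $n$ distance functions are linear. There is one region per edge in a tree, and there are $O(n)$ in general. Sweep each region while keeping the distances sorted, changing the order by adjacent transpositions.

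A *piece* $A$ consists of a closed segment $J_A$, two nodes that are consecutive in the order along $J_A$, and the set $S_A$ of nodes above the gap between them, which is fixed along $J_A$. Each region starts with $n-1$ pieces, and each transposition creates at most three more.

Two distance functions cross in the interior of a primary region at most once in a whole tree, and at most once per edge of a general network ([4], Observations 2 and 4). So there are $O(K)$ pieces.

For $x\in J_A$, put

$$F_A(x,t)=\frac2{W(t)}\sum_{v_i\in S_A}w_i(t)\big(d(v_i,x)-M(x,t)\big).$$

Call $A$ *active* at $(x,t)$ if $M(x,t)$ lies between the distances of its two nodes. The weighted deviations sum to zero, so $F_A\le F$, with equality when $A$ is active. Some piece is active at every $(x,t)$.

For pieces $A,A'$, where $A'$ is active somewhere, define on $J_A$

$$\rho_{AA'}(x)=\max\{F_A(x,t)-F_{A'}(y,t):\ t\in T,\ y\in J_{A'},\ A'\text{ is active at }(y,t)\}.$$

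This function is continuous, because the constraints define a compact set independent of $x$. By the preceding remarks,

$$R(x)=\max\{\rho_{AA'}(x):x\in J_A\}. \tag{8}$$

**Lemma 3.** After $O^*(K)$ preprocessing, the graph of each $\rho_{AA'}$ can be computed in $O^*(1)$ time. It consists of $k^{O(1)}$ algebraic arcs of bounded degree.

**Proof.** On $J_A$, each of the sums $\sum_{v_i\in S_A}w_id(v_i,x)$ and $\sum_iw_id(v_i,x)$ is linear in $x$, with two coefficients that are affine in $t$. Together with the weight of $S_A$, this gives five affine functions of $t$. They can be maintained during the sweep with $O(k)$ operations per piece.

The problem defining $\rho_{AA'}$ depends on $t$ only through these five functions, the five for $A'$, and $W$. The image of $T$ under these eleven functions is a translated sum of $k$ segments in $\mathbb R^{11}$. Such a polytope has $k^{O(1)}$ faces. Its inequalities are found in polynomial time by adding one segment at a time and taking convex hulls.

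After clearing the positive denominator $W^2$, the graph of $\rho_{AA'}$ is defined by a first-order formula with a bounded number of real variables and $k^{O(1)}$ polynomials of bounded degree. For such formulas, cylindrical algebraic decomposition takes time polynomial in the number of polynomials and their bit length, and produces polynomially many cells defined by polynomials of bounded degree [5]. This gives the arcs. $\square$

The upper envelope of a family of algebraic arcs of bounded degree has near-linear size and can be computed with a near-linear number of operations on algebraic numbers of bounded degree [14]. Applying this to (8), we obtain $R$ and its minimum in $O^*(K^2)$ time.

For a single point $x$, sorting its distances gives $n-1$ sets $S_A$ that suffice in (8). Only $O(nK)$ pairs then need to be examined. We have proved the following.

**Theorem 3.** For any number of parameters:

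a) $R(x)$ can be evaluated in $O^*(n^3)$ time on a tree, and in $O^*(mn^3)$ time on a general network.

b) The whole function $R$ can be constructed, and MMR-MAD solved, in $O^*(n^4)$ time on a tree, and in $O^*(m^2n^4)$ time on a general network.

Taking $k=n$ shows, in particular, that MMR-MAD with independent interval weights is polynomially solvable.

# 8 Conclusion

For weights that are linear in several parameters, and algorithms polynomial in their number, Theorems 2 and 3 determine the exponents on paths, trees and general networks. Under Hypothesis OV, the bounds $n^3$ and $mn^3$ for evaluating a location are optimal. Under Hypothesis QOV, so are the bounds $n^4$ and $m^2n^4$ for MMR-MAD. In that setting, the saving for paths over trees obtained in [4] cannot be retained.

We have not determined the exact exponent for one parameter, or for any fixed number of parameters, because the number of parameters in Theorem 2 grows with the dimension of the vectors. For one parameter, our result is Theorem 1: the exponent on paths is at least that of 3SUM and of 4-AP, even for coarse approximation. It also remains to be seen whether Theorem 2c) follows from Hypothesis OV alone.
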